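\documentclass[letterpaper, 10pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}

\title{A short equilibrium analysis of marketing duopolies over social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varma, Mor\u{a}rescu, Lasaulce and Martin introduced a game in which two firms divide their advertising budgets among the members of a social network. Using Rosen's theory of concave games, they proved that it has exactly one pure Nash equilibrium when both firms earn a positive revenue per consumer. We give a short, self-contained proof. The total weighted gain from unilateral deviations is antisymmetric in the old and new action profiles, and strictly convex in the old one. Existence and uniqueness then follow from compactness and one convexity inequality. No derivative is computed, and no fixed-point, minimax or duality theorem is invoked. We also determine when uniqueness survives if a firm's revenue per consumer is zero.
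\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{dvertising} aimed at one member of a social network also reaches the people whom that member influences. Two rival firms must therefore weigh both the network and each other when they choose their targets. Varma \emph{et al.} \cite{varma} model this situation as a game with budget constraints. Their main theorem \cite[Th.~1]{varma} says that the game has exactly one pure Nash equilibrium (NE).

The proof in \cite{varma} computes the Hessians of the utilities and the Jacobian of a weighted pseudo-gradient, and then applies three theorems of Rosen \cite{rosen}. Of these, the existence theorem rests on Kakutani's fixed-point theorem, and the uniqueness theorem on the Karush--Kuhn--Tucker conditions.

General theory offers two other routes. First, two-player contests with separable costs are strategically zero-sum \cite{moulin,ewerhart}, so a minimax theorem can be applied, as is done for a different marketing game in \cite{fazeli}. The work then lies in that theorem. Its recent elementary proof by Calder \cite{calder}, after Nikaid\^o \cite{nikaido}, minimizes an integral functional and integrates its first variation, and uniqueness needs a further argument. Second, the game is socially concave in the sense of \cite{evendar}. For such games, Ghosh \cite{ghosh} shows that the Nash gap decays along the continuous best-response dynamics, extending Hofbauer and Sorin \cite{hofbauer}, and that the NE is unique if best responses are. To deduce existence from this decay, one has to construct a trajectory and estimate the gap along it.

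The contribution of this note is a {\bf single short argument for existence and uniqueness} when both revenues per consumer are positive, an assumption implicit in \cite{varma}, whose proof divides by them. The argument needs no fixed points, multipliers, derivatives, integrals or trajectories, and it relies on none of the results cited above. We add the {\bf exact condition for uniqueness} when one of these revenues is zero.

The ingredients are classical, and only their combination into a direct proof for this game is claimed here. The function $\Psi$ below is that of Nikaid\^o and Isoda \cite{isoda}, with the weights used in \cite{varma}, and its maximum is the gap studied in \cite{hofbauer,ghosh}. Its antisymmetry in zero-sum games is exploited in \cite{nikaido,calder}. The limiting step adapts the perturbation argument for saddle points under strict convexity \cite[Ch.~VI]{ekeland}. Here, antisymmetry lets us perturb in only one direction, and it turns the outcome directly into uniqueness. Sandomirskiy and Wincelberg \cite[Prop.~4.1]{sandomirskiy} likewise show that a strict NE of a two-player contest, if there is one, excludes all other equilibria.

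{\bf Notation.} Firms are indexed by $i\in\{1,2\}$, and $-i$ is the rival of Firm $i$. Agents are indexed by $n\in\{1,\dots,N\}$. The all-ones column vector is $1_N$.

\section{Problem statement}

This section recalls the model of \cite{varma}.

\subsection{Influence model}

Agent $n$ starts with an opinion $x_{n;i}\in(0,1)$ in favor of Firm $i$, where $x_{n;1}+x_{n;2}=1$. Given $0\le b_i\le B_i$, Firm $i$ picks its expenditures from
\begin{equation}
\A_i:=\{a_i\in[0,b_i]^N \mid 1_N^\top a_i\le B_i\}.
\end{equation}
The set $\A:=\A_1\times\A_2$ of profiles $a=(a_1,a_2)$ is nonempty, convex and compact. The campaign changes $x_{n;i}$ into
\begin{equation}
\phi_{n;i}(a):=\frac{x_{n;i}+a_{i,n}}{1+a_{1,n}+a_{2,n}},
\end{equation}
so that, at every profile,
\begin{equation}\label{eq:shares}
\phi_{n;1}(a)+\phi_{n;2}(a)=1.
\end{equation}

Opinions then follow $\dot x=-\mathbf{L}x$ for a time $T>0$, where $\mathbf{L}$ is the Laplacian of a directed graph with nonnegative weights. The total final opinion in favor of Firm $i$ is thus $\sum_n\rho_n\phi_{n;i}(a)$, where $\rho:=1_N^\top e^{-\mathbf{L}T}$ lists the agent influence powers. Each $\rho_n$ is positive: for large $d$ the matrix $dI-\mathbf{L}$ has nonnegative entries, so $e^{-\mathbf{L}T}=e^{-dT}e^{(dI-\mathbf{L})T}\ge e^{-dT}I$ entrywise.

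\subsection{Revenue model and game-theoretic formulation}

In the game $\G$, Firm $i$ has the action set $\A_i$ and the utility
\begin{equation}\label{eq:utility}
u_i(a):=\gamma_i\sum_{n=1}^N\rho_n\phi_{n;i}(a)-\lambda_i 1_N^\top a_i ,
\end{equation}
where $\gamma_i\ge0$ is its revenue per consumer and $\lambda_i\ge0$ is its unit cost of advertising.

\begin{definition}[Pure NE]
A profile $a\in\A$ is a pure NE of $\G$ if $u_1(c_1,a_2)\le u_1(a)$ and $u_2(a_1,c_2)\le u_2(a)$ for all $c\in\A$.
\end{definition}

\section{Game-theoretic analysis}

\subsection{Existence and uniqueness of the NE}

In this subsection, $\gamma_1,\gamma_2>0$. For $a,c\in\A$, add up the weighted gains of the firms when each one alone switches from $a_i$ to $c_i$:
\begin{equation}
\Psi(a,c):=\frac{u_1(c_1,a_2)-u_1(a)}{\gamma_1}+\frac{u_2(a_1,c_2)-u_2(a)}{\gamma_2}.
\end{equation}
This function is continuous and $\Psi(a,a)=0$. Since the choice $c_i=a_i$ removes the $i$-th term, $a$ is a pure NE if and only if $\Psi(a,c)\le0$ for all $c\in\A$.

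\begin{lemma}\label{lem}
We have $\Psi(a,c)=-\Psi(c,a)$. Moreover, $\Psi(a,c)$ is strictly convex in $a$, and hence strictly concave in $c$.
\end{lemma}

\begin{IEEEproof}
Put $\ell(a):=\sum_i(\lambda_i/\gamma_i)1_N^\top a_i$. By \eqref{eq:shares} and \eqref{eq:utility},
\begin{multline}\label{eq:psi}
\Psi(a,c)=\ell(a)-\ell(c)\\
+\sum_{n=1}^N\rho_n\left[\frac{x_{n;1}+c_{1,n}}{1+c_{1,n}+a_{2,n}}+\frac{x_{n;2}+c_{2,n}}{1+a_{1,n}+c_{2,n}}-1\right].
\end{multline}
By \eqref{eq:shares} again, the bracket equals $\phi_{n;1}(c_1,a_2)-\phi_{n;1}(a_1,c_2)$, which changes sign when $a$ and $c$ are exchanged. For fixed $c$, \eqref{eq:psi} is an affine function of $a$ plus, for each of the $2N$ coordinates $s$ of $a$, one term $k/(m+s)$ with $k,m>0$. Each such term is strictly convex in $s\ge0$, so the sum is strictly convex in $a$.
\end{IEEEproof}

\begin{theorem}\label{thm}
If $\gamma_1,\gamma_2>0$, then $\G$ has exactly one pure NE.
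\end{theorem}

\begin{IEEEproof}
As $\Psi$ is uniformly continuous, $a\mapsto\max_{c\in\A}\Psi(a,c)$ is continuous. Let $v$ be its minimum on $\A$, attained at $a^\star$. By Lemma~\ref{lem}, $\Psi(a^\star,\cdot)$ reaches its maximum $v$ at exactly one point $c^\star$.

For each $t\in(0,1)$, the minimality of $v$ provides $c^t\in\A$ with
\begin{equation}\label{eq:key}
\begin{split}
v&\le\Psi\big((1-t)a^\star+tc^\star,\,c^t\big)\\
&\le(1-t)\Psi(a^\star,c^t)+t\,\Psi(c^\star,c^t),
\end{split}
\end{equation}
the second step being convexity. Let $t\to0$ along a sequence for which $c^t$ converges to some $\bar c\in\A$. Then \eqref{eq:key} gives $v\le\Psi(a^\star,\bar c)$, so $\bar c=c^\star$. Since $\Psi(a^\star,c^t)\le v$, \eqref{eq:key} also gives $v\le\Psi(c^\star,c^t)$, and in the limit
\begin{equation}
v\le\Psi(c^\star,c^\star)=0.
\end{equation}
Hence $a^\star$ is a pure NE. As $\Psi(a^\star,a^\star)=0$, the unique maximizer $c^\star$ is $a^\star$ itself. Therefore
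\begin{equation}\label{eq:strict}
\Psi(a,a^\star)=-\Psi(a^\star,a)>0\quad\text{for all }a\in\A\setminus\{a^\star\},
\end{equation}
and no other profile is a pure NE.
\end{IEEEproof}

In words, \eqref{eq:strict} says that at any other profile, some firm gains by switching to its equilibrium action. This excludes other mixed equilibria as well. If the random profile $a$ is drawn from a mixed NE, then $\mathbb{E}[\Psi(a,a^\star)]\le0$, so $a=a^\star$ almost surely.

\subsection{Firms without revenue}

The model of \cite{varma} also admits $\gamma_i=0$, although the proof given there does not cover this value. Uniqueness then fails precisely when a firm has several actions and an identically zero utility.

\begin{proposition}
For all $\gamma_1,\gamma_2,\lambda_1,\lambda_2\ge0$, the game $\G$ has a pure NE. It is unique if and only if no firm has $\gamma_i=\lambda_i=0$ and $b_i>0$.
\end{proposition}

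\begin{IEEEproof}
By Theorem~\ref{thm}, we may assume that $\gamma_i=0$ for some $i$. Then $u_i=-\lambda_i1_N^\top a_i$, so the best responses of Firm $i$ form a fixed set $S_i$, equal to $\{0\}$ if $\lambda_i>0$ and to $\A_i$ otherwise. This set is nonempty, and it has several elements exactly when $\lambda_i=0<b_i$.

If $\gamma_{-i}=0$ too, the set of pure NE is $S_1\times S_2$. If $\gamma_{-i}>0$, writing $\phi_{n;-i}=1-\phi_{n;i}$ shows that the continuous function $u_{-i}$ is strictly concave in $a_{-i}$. Each element of $S_i$ then has exactly one best response, and so extends to exactly one pure NE.
\end{IEEEproof}

\section{Conclusion}

For positive revenues per consumer, the equilibrium theorem of \cite{varma} comes down to two facts: the firms' shares of each agent add up to one, and $s\mapsto1/s$ is strictly convex for $s>0$. The NE is the profile that minimizes the largest total weighted gain from deviating. The network enters the proof only through $\rho_n>0$, and the form of the budget constraints plays no role. Theorem~\ref{thm} therefore holds, with the same proof, for any positive influence powers and any nonempty, convex and compact action sets in $[0,\infty)^N$.

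\end{document}
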